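\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nrm}[1]{\left\|#1\right\|_\infty}
\newcommand{\hB}{h_{Boltz}^{\beta}}
\newcommand{\hL}{h_{LSE}^{\beta}}
\allowdisplaybreaks

\title{\bf Finite-Time Error Analysis of Soft Q-Learning:\\
Cubic Horizon Dependence with the Boltzmann Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Q-learning replaces the maximum in Q-learning with the log-sum-exp (LSE)
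or the Boltzmann operator. We bound the distance from its last iterate to the
unregularized optimal Q-function, for a constant step size $\alpha$ and
independent or Markovian samples. Let $H$ be the effective horizon and $n$ the
number of state-action pairs. Our main theorem concerns the Boltzmann operator
with inverse temperature above an explicit threshold set by the action gap.
For small $\alpha$ and stationary samples, the error is
$O(H\sqrt{\alpha\ln n})$ plus an exponentially small bias and a transient, even
when optimal actions are tied. The leading term of the sample complexity is
then of the optimal order $H^3/\varepsilon^2$, up to logarithms. In contrast,
we give one five-state problem on which every non-expansive, shift-equivariant
operator, including the maximum, LSE and mellowmax, needs order
$H^4/\varepsilon^2$ samples. The temperature threshold is sharp up to an
additive logarithmic term. We also improve the bounds of Jeong and Lee for both
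operators at all step sizes and temperatures.
\end{abstract}

\section{INTRODUCTION}

Q-learning~\cite{watkins} estimates the optimal Q-function $Q^*$ by repeatedly
taking a maximum of noisy estimates. Soft Q-learning smooths this maximum with
the log-sum-exp (LSE) operator~\cite{haarnoja} or the Boltzmann
operator~\cite{song,pan}. The second choice is harder to analyze, because the
Boltzmann operator is not a non-expansion and its Bellman equation can have
several solutions~\cite{asadi}.

Jeong and Lee~\cite{jeong} obtained finite-time bounds for both algorithms under
i.i.d.\ sampling. Write $H=1/(1-\gamma)$ and $n=|\cS\times\cA|$. Let $\alpha$ be
the step size, $\beta$ the inverse temperature, and $d_{\min},d_{\max}$ the
extreme sampling probabilities. Apart from transients, their bounds on
$\E\nrm{Q_k-Q^*}$ have the orders
\begin{equation}\label{eq:JL}
\begin{aligned}
\text{LSE:}\quad&
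\Big(1+\frac{\ln|\cA|}{\beta}\Big)\frac{d_{\max}\,nH^{5/2}\sqrt\alpha}{d_{\min}^{3/2}}
+\frac{H\ln|\cA|}{\beta d_{\min}},\\
\text{Boltzmann:}\quad&
\Big(1+\frac{\ln|\cA|}{\beta}\Big)\frac{d_{\max}\sqrt n\,H^{5/2}\sqrt\alpha}{d_{\min}^{3/2}}
+\frac{d_{\max}\sqrt n\,H^2\ln|\cA|}{\beta d_{\min}^2}.
\end{aligned}
\end{equation}
These bounds treat smoothing as a perturbation of Q-learning, and they are best
at $\beta=\infty$. Q-learning itself needs order $H^4/\varepsilon^2$ samples for
accuracy $\varepsilon$~\cite{li}, whereas the statistical limit is
$H^3/\varepsilon^2$~\cite{azar}.

In this paper, we show that the unmodified Boltzmann algorithm, with a finite
$\beta$, reaches the cubic order in its leading term. We enclose the iterate,
on each sample path, between a \emph{lower comparison system} that evaluates a
policy and an \emph{upper comparison system} that uses an exponential mean.
Once the suboptimal actions have separated from the optimal ones, the upper
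system can be replaced with one that averages over the optimal actions only.
This replacement removes the leading overestimation bias.

\paragraph*{Related works}
The comparison systems of~\cite{jeong} originate in~\cite{leehuhe}, and the
analysis was extended to the mellowmax operator in~\cite{jeong2}. Asymptotic
results appear in~\cite{pan} for increasing $\beta$, and in~\cite{leena}, where
the Boltzmann iterates approach a neighborhood of $Q^*$ of radius $O(1/\beta)$.
Song, Parr and Carin~\cite{song} studied the exponential decay in $\beta$ of the
error of exact Boltzmann value iteration. They also showed that a single
Boltzmann backup overestimates less than the maximum.

For standard Q-learning, Li et al.~\cite{li} proved the leading term
$\widetilde O(H^4/(d_{\min}\varepsilon^2))$ and a matching lower bound.
Peng~\cite{peng} kept this term and reduced the additive cost of Markovian
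sampling to a hitting time. Zhang and Xie~\cite{zhang} showed that the
stationary bias can be of order $\sqrt\alpha$ when optimal actions are tied,
while it is of order $\alpha$ without ties. Variance-reduced algorithms attain
the cubic order without a gap condition~\cite{wainvr,liasync}, but they change
the update by adding epochs and reference estimates.

The observation that the Boltzmann average, unlike LSE, has no bias at ties is
central to the work of Whitehouse et al.~\cite{whitehouse} on inference for
optimal policy values. See~\cite{wei,lu} for related inference in Markov
decision processes. We use the same observation to control the last iterate of
a stochastic recursion. Among our tools, monotone comparison follows
\cite{waincone,leehuhe}. Deterministic envelopes around $Q^*$ are used
in~\cite{peng}, and exponentiation linearizes soft Bellman equations
in~\cite{todorov}.

\paragraph*{Contribution}
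\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, replaces the Boltzmann bound
in~\eqref{eq:JL} with
\[
2H\sqrt{\alpha\ln(3n)}+2H|\cA|\Delta e^{-\beta\Delta},
\]
where $\Delta$ is the smallest positive action gap. It holds when $\beta$
exceeds an explicit threshold and $\alpha$ is below an explicit level. Ties,
near-ties and Markovian samples are allowed. The resulting sample complexity
has leading term $\widetilde O(H^3/(d_{\min}\varepsilon^2))$. This is a factor
$H$ below that of~\cite{li,peng} and is optimal up to logarithms.
\item Theorem~\ref{thm:barrier} shows that no non-expansive, shift-equivariant
operator achieves this rate, however it is tuned. Giving up non-expansion is
therefore necessary for the improvement.
\item Theorems~\ref{thm:lse} and~\ref{thm:boltz} improve~\eqref{eq:JL} for all
$\alpha$ and $\beta$, with no gap condition. Proposition~\ref{prop:sharp} shows
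that their bias terms are attained and that the threshold on $\beta\Delta$ is
sharp up to an additive logarithm.
\end{enumerate}
The cubic rate comes with a burn-in cost that does not grow polynomially in
$1/\varepsilon$ but depends on $\Delta$. We do not claim that this cost is
optimal.

\section{PRELIMINARIES}

\subsection{Markov Decision Problem}
A Markov decision process (MDP) has finite state and action sets $\cS$ and
$\cA$ with $|\cA|\ge2$, transition probabilities $P(s'|x)$ and rewards
$r(x,s')$ for $x=(s,a)$, and a discount factor $\gamma\in[0,1)$. The Q-function
of a policy $\pi$ and the optimal Q-function solve
\[
Q^\pi(x)=\sum_{s'}P(s'|x)\{r(x,s')+\gamma V^\pi(s')\},\qquad
Q^*(x)=\sum_{s'}P(s'|x)\{r(x,s')+\gamma V^*(s')\},
\]
where $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$ and $V^*(s)=\max_aQ^*(s,a)$. The
\emph{gap} of $(s,a)$ is $V^*(s)-Q^*(s,a)$. Vector inequalities are
element-wise, and a scalar added to a vector is added to each entry. We often
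use the identity $1+\gamma H=H$.

\subsection{Soft Q-learning}
Given an operator $h:\mathbb R^{\cA}\to\mathbb R$ and a sample $(x_k,s_k')$,
the algorithm sets
\begin{equation}\label{eq:update}
Q_{k+1}(x_k)=(1-\alpha)Q_k(x_k)+\alpha\{r(x_k,s_k')+\gamma h(Q_k(s_k',\cdot))\}
\end{equation}
and leaves the other entries unchanged. We write $Q_k^{LSE}$ and $Q_k^{Boltz}$
for the iterates obtained, for $\beta>0$, from
\[
\hL(v)=\frac1\beta\ln\sum_ae^{\beta v(a)},\qquad
\hB(v)=\frac{\sum_av(a)e^{\beta v(a)}}{\sum_ae^{\beta v(a)}}.
\]

We call $h$ \emph{regular} if it is monotone and shift-equivariant, the latter
meaning $h(v+c)=h(v)+c$ for scalars $c$. A shift-equivariant operator is
monotone exactly when it is non-expansive in $\nrm{\cdot}$~\cite{crandall}. The
maximum, LSE, mellowmax~\cite{asadi} and the regularized maxima of~\cite{geist}
are regular. The Boltzmann operator is shift-equivariant but not monotone.

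For a probability vector $p$ on $\cA$ and $\lambda>0$, the exponential mean
\[
M_\lambda^p(v):=\frac1\lambda\ln\sum_ap(a)e^{\lambda v(a)}
\]
is regular and nondecreasing in $\lambda$. With $\mathrm{u}$ denoting the
uniform distribution, or the uniform policy,
\begin{equation}\label{eq:M}
p^Tv\le M_\lambda^p(v)\le\max_av(a)\le M_\lambda^{\mathrm u}(v)+\frac{\ln|\cA|}{\lambda}.
\end{equation}

\subsection{Assumptions and Definitions}
The following assumption is in force throughout.

\begin{assumption}\label{as:1}
\leavevmode
\begin{enumerate}
\item $\alpha\in(0,1)$, $|r|\le1$, and $\nrm{Q_0}\le H$.
\item Given the past and $x_k$, we have $s_k'\sim P(\cdot|x_k)$. Given also
$s_k'$, we have $x_{k+1}\sim K(\cdot|x_k,s_k')$ for a fixed kernel $K$.
\item The Markov chain $(x_k)$, with transition matrix
$\Gamma(x,x')=\sum_{s'}P(s'|x)K(x'|x,s')$, is irreducible on $\cS\times\cA$.
Its stationary distribution is $d$, and $d_{\min}:=\min_xd(x)$.
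\end{enumerate}
\end{assumption}

The i.i.d.\ model of~\cite{jeong} is the case $K(\cdot|x,s')=d$ and $x_0\sim d$.
A single trajectory under a behavior policy $\pi_b$ is the case
$K((s,a)|x,s')=\mathbf 1\{s=s'\}\pi_b(a|s)$. All of $Q^*$, $Q^\pi$ and
$Q_k^{Boltz}$ have entries in $[-H,H]$. For $Q_k^{Boltz}$, this follows by
induction because $\hB$ is an average.

\begin{definition}
Let $T_y:=\min\{j\ge1:x_j=y\}$ and $t_{hit}:=\max_{x,y}\E_x[T_y]$. Define
\begin{gather*}
\kappa:=\max_x\frac{\Prob(x_0=x)}{d(x)},\qquad \ell:=\ln(3\kappa n),\\
\tau:=\Big\lceil\frac{2}{\alpha d_{\min}}+2t_{hit}\ln(4n)\Big\rceil,\qquad
\rho:=1-\frac{\alpha d_{\min}}{H}.
\end{gather*}
Let $\omega$ be the positive solution of $\omega e^{\omega+1}=|\cA|-1$.
\end{definition}

Note that $1\le\kappa\le1/d_{\min}$, $\tau\ge4$ and $1/4<\omega<\ln|\cA|$. In
the i.i.d.\ model, $\kappa=1$ and $t_{hit}=1/d_{\min}$.

\section{COMPARISON SYSTEMS FOR SOFT Q-LEARNING}
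All systems below use the same samples as the algorithm. The system
\emph{driven by} a family of operators $(g_s)_{s\in\cS}$ is the
recursion~\eqref{eq:update} with $g_{s_k'}$ in place of $h$.

\subsection{Error System}
For a starting time $m$, let $z_{m,m}$ be the all-ones vector. For $k\ge m$, set
\[
z_{m,k+1}(x_k)=(1-\alpha)z_{m,k}(x_k)+\alpha\gamma\nrm{z_{m,k}}
\]
and leave the other entries unchanged. This is a positive switching system, and
$\nrm{z_{m,k}}$ is nonincreasing in $k$. It measures how much of a discrepancy
at time $m$ survives until time $k$.

\begin{proposition}\label{prop:comp}
Let $Q_j$ follow~\eqref{eq:update} with any $h$, and let $Z_j$ be driven by
regular operators $(g_s)$. Fix a sample path, times $m\le k$, and $b,C\ge0$.
Suppose that $Q_m\le Z_m+C$ and
\[
h(Q_j(s,\cdot))\le g_s(Q_j(s,\cdot))+b\qquad(s\in\cS,\ m\le j<k).
\]
Then $Q_j\le Z_j+\gamma Hb+Cz_{m,j}$ for $m\le j\le k$. The statement also
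holds with these three inequalities reversed and $(b,C)$ replaced by $(-b,-C)$.
\end{proposition}

\begin{proof}
Suppose that the conclusion holds at time $j<k$. By regularity and
$b+\gamma Hb=Hb$,
\[
h(Q_j(s,\cdot))\le g_s(Z_j(s,\cdot))+Hb+C\nrm{z_{m,j}}.
\]
Hence the only entry that changes satisfies
\begin{align*}
(Q_{j+1}-Z_{j+1})(x_j)
&\le(1-\alpha)\{\gamma Hb+Cz_{m,j}(x_j)\}+\alpha\gamma\{Hb+C\nrm{z_{m,j}}\}\\
&=\gamma Hb+Cz_{m,j+1}(x_j).
\end{align*}
The reversed statement has the same proof.
\end{proof}

The proposition does not require $h$ to be monotone. The next lemma is proved
in the Appendix.

\begin{lemma}\label{lem:z}
For all $m,j\ge0$, we have $\E\nrm{z_{m,m+j}}\le2e^{-j/(4H\tau)}$. In the
i.i.d.\ model, we also have $\E\nrm{z_{0,j}}\le2\rho^j+6\sqrt{\alpha\ln n}$.
\end{lemma}

\subsection{Lower and Upper Comparison Systems}
Fix a policy $\pi$ and $\lambda>0$. The \emph{lower comparison system}
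$L_k^\pi$ starts at $Q^\pi$ and is driven by $g_s(v)=\pi(\cdot|s)^Tv$. The
\emph{upper comparison system} $U_k^{\pi,\lambda}$ starts at $Q^*$ and is driven
by $g_s=M_\lambda^{\pi(\cdot|s)}$. Both have entries in $[-H,H]$.

Their analysis rests on two lemmas. The first handles the dependence between
samples by tilting the stationary distribution along excursions of the chain.

\begin{lemma}\label{lem:tilt}
Let $\theta=\lambda\alpha$. Let $\zeta(x,s')$ satisfy $|\zeta|\le2H$ and
$\sum_{s'}P(s'|x)e^{\theta\zeta(x,s')}\le1$ for every $x$. Let
$Y_k\in\mathbb R^n$ be determined by the samples before time $k$, with
$Y_0\le0$. Suppose that $Y_{k+1}$ differs from $Y_k$ only at $x_k$, and that
\begin{equation}\label{eq:Y}
Y_{k+1}(x_k)\le(1-\alpha)Y_k(x_k)
+\alpha\big\{\zeta(x_k,s_k')+\gamma M_\lambda^{\pi(\cdot|s_k')}(Y_k(s_k',\cdot))\big\}.
\end{equation}
Then $\E[e^{\lambda Y_k(y)}]\le\kappa e^{4\theta H^2}$ for all $k$ and $y$.
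\end{lemma}

\begin{proof}
Put $W_k=\exp\{\lambda(Y_k-2\alpha H^2)\}$ and $\chi=e^{2\theta H}$. Subtract
$2\alpha H^2$ from~\eqref{eq:Y}. The shifted process obeys the same inequality
with an extra term $-2\alpha H$ inside the braces. Convexity of the exponential,
with weights $1-\alpha$, $\alpha\gamma$ and $\alpha(1-\gamma)$, then gives
\begin{equation}\label{eq:W}
W_{k+1}(x_k)\le e^{\theta\zeta(x_k,s_k')}\Big[(1-\alpha)W_k(x_k)
+\frac\alpha\chi\Big(\gamma\sum_a\pi(a|s_k')W_k(s_k',a)+1-\gamma\Big)\Big].
\end{equation}

The cycle formula for an irreducible finite chain~\cite[Section~1.7]{norris}
states that $d(x)=d(y)\E_y\sum_{j=1}^{T_y}\mathbf 1\{x_j=x\}$. Define its
tilted version
\[
\nu_y(x):=d(y)\,\E_y\Big[e^{\theta\zeta(y,s_0')}\sum_{j=1}^{T_y}\mathbf 1\{x_j=x\}\Big].
\]
The sum equals one when $x=y$. Thus the hypotheses on $\zeta$ yield
\begin{equation}\label{eq:nu1}
\chi^{-1}d(x)\le\nu_y(x)\le\chi d(x),\qquad \nu_y(y)\le d(y).
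\end{equation}
Let $\widetilde\Gamma(y,x')=\sum_{s'}P(s'|y)e^{\theta\zeta(y,s')}K(x'|y,s')$.
Separating the term $j=1$, and using the Markov property at time $j-1$ for the
other terms, we obtain
\begin{equation}\label{eq:nu2}
\nu_y(x')=d(y)\widetilde\Gamma(y,x')+\sum_{x\ne y}\nu_y(x)\Gamma(x,x').
\end{equation}

We claim that $\mu_k(x,y):=\E[\mathbf 1\{x_k=x\}W_k(y)]\le\kappa\nu_y(x)$ for
all $x,y$. This holds at $k=0$ by~\eqref{eq:nu1}, because $W_0\le\chi^{-1}$.
Suppose that it holds at $k$. Then $\mu_k(y,y)\le\kappa d(y)$, and
$\mu_k(y,y')\le\kappa\chi d(y)$ for every $y'$. Stationarity of $d$ also gives
$\Prob(x_k=y)\le\kappa d(y)$. Therefore, for every $s'$,
\[
(1-\alpha)\mu_k(y,y)+\frac\alpha\chi
\Big(\gamma\sum_a\pi(a|s')\mu_k(y,(s',a))+(1-\gamma)\Prob(x_k=y)\Big)\le\kappa d(y).
\]
Now split according to $x_k$, and use~\eqref{eq:W} when $x_k=y$. By~\eqref{eq:nu2},
\[
\mu_{k+1}(x',y)\le\kappa d(y)\widetilde\Gamma(y,x')
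+\sum_{x\ne y}\kappa\nu_y(x)\Gamma(x,x')=\kappa\nu_y(x').
\]
This proves the claim. Summing over $x$ gives $\E[W_k(y)]\le\kappa\chi$, and
$\chi e^{2\theta H^2}\le e^{4\theta H^2}$.
\end{proof}

The second lemma supplies $\zeta$. It uses the chord function from Hoeffding's
inequality~\cite{hoeffding}, in place of the variance bounds
of~\cite{azar,peng}.

\begin{lemma}\label{lem:chord}
For $\theta>0$ and $q\in[-H,H]$, let
\[
\varphi(q):=\frac1\theta\ln\Big(\frac{H+q}{2H}e^{\theta H}+\frac{H-q}{2H}e^{-\theta H}\Big).
\]
Then $\varphi$ is increasing and concave, and
$q\le\varphi(q)\le\min\{H,\,q+\theta H^2/2\}$. For any random variables
$|R|\le1$ and $|V|\le H$,
\[
\E\big[e^{\theta(R+\gamma\varphi(V))}\big]\le e^{\theta\varphi(\E[R+\gamma V])}.
\]
\end{lemma}

\begin{proof}
The function $e^{\theta\varphi}$ is positive, affine and increasing, so
$\varphi$ is increasing and concave. Moreover, $e^{\theta\varphi(q)}$ is the
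moment generating function of a $\{\pm H\}$-valued variable with mean $q$. The
bounds on $\varphi$ follow from Jensen's inequality and Hoeffding's lemma.
Concavity gives
\[
\varphi(R+\gamma V)\ge(1-\gamma)\varphi(HR)+\gamma\varphi(V)\ge R+\gamma\varphi(V).
\]
Exponentiate, take expectations, and use that $e^{\theta\varphi}$ is affine.
\end{proof}

We can now bound both comparison systems.

\begin{theorem}\label{thm:mgf}
For every policy $\pi$, every $\lambda>0$, and all $k$ and $y$,
\[
\max\Big\{\E\,e^{\lambda(U_k^{\pi,\lambda}-Q^*)(y)},\
\E\,e^{\lambda(Q^\pi-L_k^\pi)(y)}\Big\}
\le\kappa\exp\Big\{\alpha H^2\Big(\frac{\lambda^2}2+4\lambda\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Take $\theta=\lambda\alpha$ and apply $\varphi$ entry by entry. For the upper
system, let
\[
Y_k=U_k^{\pi,\lambda}-\varphi(Q^*),\qquad
\zeta(x,s')=r(x,s')+\gamma\varphi(V^*(s'))-\varphi(Q^*(x)).
\]
Since $\varphi(Q^*(s,a))\le\varphi(V^*(s))$, regularity gives~\eqref{eq:Y}.
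For the lower system, let
\[
Y_k=-L_k^\pi-\varphi(-Q^\pi),\qquad
\zeta(x,s')=-r(x,s')+\gamma\varphi(-V^\pi(s'))-\varphi(-Q^\pi(x)).
\]
Here~\eqref{eq:Y} follows from~\eqref{eq:M} and the concavity bound
$\sum_a\pi(a|s)\varphi(-Q^\pi(s,a))\le\varphi(-V^\pi(s))$.

In both cases, Lemma~\ref{lem:chord} and the Bellman equation give $Y_0\le0$
and the two conditions on $\zeta$. The error in question is at most
$Y_k+\theta H^2/2$. Lemma~\ref{lem:tilt} finishes the proof.
\end{proof}

This bound involves no mixing or hitting time. For policies $\pi,\pi'$, define
\[
X_k:=\max\Big\{0,\ \max_y(U_k^{\pi,\lambda}-Q^*)(y),\ \max_y(Q^{\pi'}-L_k^{\pi'})(y)\Big\}.
\]
Bounding $e^{\lambda X_k}$ by a sum of $2n+1$ exponentials and using Jensen's
inequality gives
\begin{equation}\label{eq:X}
\E[X_k]\le\frac\ell\lambda+\frac{\lambda\alpha H^2}{2}+4\alpha H^2.
\end{equation}

\section{FINITE-TIME ANALYSIS OF LSE SOFT Q-LEARNING}
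In this section, we apply the comparison systems to the LSE operator. Set
\[
\mathcal E_k:=5H\sqrt{\alpha(H\ln|\cA|+\ell)}+2H\,\E\nrm{z_{0,k}}.
\]
By Lemma~\ref{lem:z}, the last term is at most $4He^{-k/(4H\tau)}$. In the
i.i.d.\ model, it is also at most $4H\rho^k+12H\sqrt{\alpha\ln n}$.

\begin{theorem}\label{thm:lse}
For all $\beta>0$ and $k\ge0$,
\[
\E\nrm{Q_k^{LSE}-Q^*}\le\frac{\gamma H\ln|\cA|}{\beta}+\mathcal E_k.
\]
\end{theorem}

\begin{proof}
We prove the bound $\gamma Hb+\mathcal E_k$ for every $h$ that satisfies
$|h(v)-\max_av(a)|\le b$. For LSE, we may take $b=\ln|\cA|/\beta$. Let $\pi^*$
be an optimal policy. By~\eqref{eq:M} and Proposition~\ref{prop:comp},
\[
L_k^{\pi^*}-\gamma Hb-2Hz_{0,k}\le Q_k\le
U_k^{\mathrm u,\lambda}+\frac{H\ln|\cA|}{\lambda}+\gamma Hb+2Hz_{0,k}.
\]
Apply~\eqref{eq:X} with $\lambda^2=2(H\ln|\cA|+\ell)/(\alpha H^2)$. Since
$X_k\le2H$, its last term may be replaced by
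$\min\{4\alpha H^2,2H\}\le H\sqrt{8\alpha H}$. Hence
\[
\E\nrm{Q_k-Q^*}\le\gamma Hb+H\sqrt{2\alpha(H\ln|\cA|+\ell)}
+H\sqrt{8\alpha H}+2H\,\E\nrm{z_{0,k}}.
\]
Finally, $\sqrt2+\sqrt{8/\ln2}<5$.
\end{proof}

Compared with~\eqref{eq:JL}, the bias loses the factor $1/d_{\min}$. The
stochastic term loses a factor $H$, the dependence on $\beta$, and all
polynomial dependence on $n$ and $d$. In the i.i.d.\ model, the transient keeps
the decay rate $\rho$ of~\cite{jeong}. Section~\ref{sec:lower} shows that no
choice of $\beta$ improves the order $H^{3/2}\sqrt\alpha$ for LSE.

\section{FINITE-TIME ANALYSIS OF BOLTZMANN SOFT Q-LEARNING}
In this section, we first derive a bound for all parameters and then prove the
main theorem.

\subsection{Bounds for the Boltzmann Operator}

\begin{proposition}\label{prop:boltz}
Let $v\in\mathbb R^{\cA}$.
\begin{enumerate}
\item[(a)] $\max_av(a)-\omega/\beta\le\hB(v)\le\max_av(a)$.
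\item[(b)] Let $p$ be uniform on a nonempty set $B\subseteq\cA$. Suppose that
$g\ge1/\beta$ and $v(a)\le\min_Bv-g$ for all $a\notin B$. Then
\[
\hB(v)\ge p^Tv-|\cA|ge^{-\beta g}.
\]
\item[(c)] If, in addition, $\max_Bv-\min_Bv\le1/(2\beta)$, then
$\hB(v)\le M_\lambda^p(v)$ for all $\lambda\ge6\beta$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Part~(a) is elementary, and we do not claim it as
new. Inserting it into the proof of Theorem~\ref{thm:lse} gives the following
result.

\begin{theorem}\label{thm:boltz}
For all $\beta>0$ and $k\ge0$,
\[
\E\nrm{Q_k^{Boltz}-Q^*}\le\frac{\gamma H\omega}{\beta}+\mathcal E_k.
\]
\end{theorem}

The term $H\ln|\cA|$ in $\mathcal E_k$ comes from the offset $\ln|\cA|/\lambda$
in~\eqref{eq:M}. Part~(c) has no such offset, but it holds only locally. We
must therefore show that the iterates reach the region where it applies.

\subsection{Refined Comparison and Main Result}

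\begin{assumption}\label{as:gap}
The numbers $0\le\delta<\Delta\le2H$ are such that no gap lies in the open
interval $(\delta,\Delta)$.
\end{assumption}

Every MDP satisfies this with $\delta=0$ and $\Delta$ its smallest positive
gap, or $\Delta=2H$ if all gaps vanish. Optimal actions need not be unique.
Taking $\delta>0$ treats nearly optimal actions as ties.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:gap} hold, and put $\Lambda=\ln(\kappa nH\tau/\alpha)$.
Suppose that $12\beta H\delta\le1$ and
\begin{gather}
\beta\Delta\ge H\omega+2\ln(H|\cA|)+5,\label{eq:beta}\\
\alpha\beta^2H^2(H\ln|\cA|+\Lambda)\le1/3000.\label{eq:alpha}
\end{gather}
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\nrm{Q_k^{Boltz}-Q^*}\le2H\sqrt{\alpha\ln(3\kappa n)}+\mathcal R_k,
\end{equation}
where
\[
\mathcal R_k:=H\delta+2H|\cA|\Delta e^{-\beta\Delta}+210\beta H^2e^{-k/(12H\tau)}.
\]
If $x_0\sim d$, then also
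\begin{equation}\label{eq:mean}
\nrm{\E[Q_k^{Boltz}]-Q^*}\le(3\beta+5)\alpha H^2+\mathcal R_k.
\end{equation}
\end{theorem}

\begin{proof}
Write $Q_j=Q_j^{Boltz}$ and $\eta=1/(12\beta)$, so that $H\delta\le\eta$.
From~\eqref{eq:beta}, $\omega>1/4$ and $\Delta\le2H$, we get $\beta\ge1/8$ and
$\beta H\ge2$. Since $\Lambda\ge\ln8>2$, condition~\eqref{eq:alpha} gives
\begin{equation}\label{eq:small}
\alpha\beta^2H^2\le\frac1{6000},\qquad
\alpha\beta H^2\le\frac1{750},\qquad \alpha H^2\le\frac1{90}.
\end{equation}
Let $B_s$ be the set of actions with gap at most $\delta$ at $s$, and let
$\pi(\cdot|s)$ be uniform on $B_s$. The Bellman equations give
$\nrm{Q^*-Q^\pi}\le\gamma(\delta+\nrm{Q^*-Q^\pi})$. Hence
\begin{equation}\label{eq:Qpi}
Q^\pi\ge Q^*-\gamma H\delta,\qquad
Q^\pi(s,a)\ge V^*(s)-H\delta\ge V^*(s)-\eta\quad(a\in B_s).
\end{equation}

\emph{Step 1: A good event.} Set
\[
m=\min\{\lfloor k/3\rfloor,\lceil8H\tau\Lambda\rceil\},\qquad
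k_1=k-2m,\qquad k_2=k-m,\qquad \lambda_0=\frac{\eta}{\alpha H^2}.
\]
Let $G$ be the event on which
\begin{gather}
2H\nrm{z_{0,k_1}}\le\eta,\qquad 2H\nrm{z_{k_1,k_2}}\le\eta,\label{eq:G1}\\
U_j^{\mathrm u,\lambda_0}+\frac{H\ln|\cA|}{\lambda_0}\le Q^*+\eta,\qquad
L_j^\pi\ge Q^\pi-\eta\qquad(k_1\le j<k).\label{eq:G2}
\end{gather}
By~\eqref{eq:alpha}, we have $\lambda_0\eta\ge20(H\ln|\cA|+\Lambda)$. Together
with~\eqref{eq:small}, this shows that
\[
\frac{\lambda_0\alpha H^2}{2}+4\alpha H^2+\frac{H\ln|\cA|}{\lambda_0}
\le\frac\eta2+\frac\eta5+\frac\eta{20}=\frac{3\eta}4.
\]
By Theorem~\ref{thm:mgf} and Markov's inequality, each of the $4mn$ scalar
inequalities in~\eqref{eq:G2} fails with probability at most
$\kappa e^{-\lambda_0\eta/4}\le\kappa e^{-5\Lambda}$. Since $m\le9H\tau\Lambda$,
these probabilities sum to at most $36\alpha\Lambda e^{-4\Lambda}\le\alpha/40$.

Put $\xi=e^{-m/(4H\tau)}$. Since $k_1\ge m$, Lemma~\ref{lem:z} shows
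that~\eqref{eq:G1} fails with probability at most $96\beta H\xi$. Therefore
\[
N:=2H\big(\nrm{z_{k_2,k}}+\mathbf 1_{G^c}\big)
\quad\text{satisfies}\quad
\E[N]\le\frac{\alpha H}{20}+194\beta H^2\xi.
\]
If $m=\lceil8H\tau\Lambda\rceil$, then $\xi\le\alpha^2$, and the last term is at
most $\alpha/2$ by~\eqref{eq:small}. Otherwise $m\ge(k-2)/3$, and
$\xi\le e^{1/24}e^{-k/(12H\tau)}$. In both cases,
\begin{equation}\label{eq:N}
\E[N]\le\alpha H+210\beta H^2e^{-k/(12H\tau)}.
\end{equation}

\emph{Step 2: The actions outside $B_s$ separate.} Fix a sample path in $G$.
Apply Proposition~\ref{prop:comp} from time $0$, using
Proposition~\ref{prop:boltz}(a) and~\eqref{eq:M}. With~\eqref{eq:G1}
and~\eqref{eq:G2}, this gives
\begin{equation}\label{eq:stage1}
Q^\pi-\frac{H\omega}\beta-2\eta\le Q_j\le Q^*+2\eta\qquad(k_1\le j<k).
\end{equation}
By~\eqref{eq:Qpi}, every entry of $Q_j(s,\cdot)$ in $B_s$ then exceeds every
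entry outside $B_s$ by at least
\[
g_1:=\Delta-H\omega/\beta-5\eta.
\]
Condition~\eqref{eq:beta} gives $\beta g_1\ge2\ln(H|\cA|)+9/2$. Since
$te^{-t}\le2e^{-1-t/2}$ for $t\ge0$,
\[
H|\cA|g_1e^{-\beta g_1}\le2e^{-13/4}/\beta\le\eta.
\]

\emph{Step 3: The actions in $B_s$ cluster.} Restart the lower comparison at
time $k_1$, now using Proposition~\ref{prop:boltz}(b) with margin $g_1$. We may
take $C=2H$ because both systems have entries in $[-H,H]$. For $k_2\le j<k$,
we obtain
\[
Q_j\ge L_j^\pi-\eta-2Hz_{k_1,j}\ge Q^\pi-3\eta.
\]
Combining this with~\eqref{eq:Qpi} and the upper bound in~\eqref{eq:stage1} yields
\[
V^*(s)-4\eta\le Q_j(s,a)\le V^*(s)+2\eta\quad(a\in B_s),
\]
while $Q_j(s,a)\le V^*(s)-\Delta+2\eta$ for $a\notin B_s$. As
$6\eta=1/(2\beta)$, both (b) and (c) of Proposition~\ref{prop:boltz} now apply
with margin $g_2=\Delta-1/(2\beta)$. Moreover,
$g_2e^{-\beta g_2}\le2\Delta e^{-\beta\Delta}$.

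\emph{Step 4: The refined comparison.} Restart both comparisons at time $k_2$.
For every $\lambda\ge6\beta$, we get
\begin{equation}\label{eq:sandwich}
L_k^\pi-2H|\cA|\Delta e^{-\beta\Delta}-N\le Q_k\le U_k^{\pi,\lambda}+N.
\end{equation}
Outside $G$, this holds trivially because $N\ge2H$. Thus~\eqref{eq:sandwich}
holds on every sample path, and we never condition on $G$.

Take $\lambda^2=2\ell/(\alpha H^2)$, which satisfies $\lambda\ge6\beta$
by~\eqref{eq:small}. Then~\eqref{eq:X}, \eqref{eq:Qpi} and~\eqref{eq:N} give
\[
\E\nrm{Q_k-Q^*}\le H\sqrt{2\alpha\ell}+5\alpha H^2+\mathcal R_k.
\]
By~\eqref{eq:small}, $5\alpha H^2\le0.53H\sqrt{\alpha\ell}$, which
proves~\eqref{eq:main}.

If $x_0\sim d$, then $\kappa=1$, and we take $\lambda=6\beta$ instead. By
Theorem~\ref{thm:mgf} and Jensen's inequality, both
$\E[U_k^{\pi,\lambda}]-Q^*$ and $Q^\pi-\E[L_k^\pi]$ are at most
$(3\beta+4)\alpha H^2$. Taking expectations in~\eqref{eq:sandwich}
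proves~\eqref{eq:mean}.
\end{proof}

The first term of~\eqref{eq:main} is linear in $H$, compared with $H^{5/2}$
in~\eqref{eq:JL} and $H^{3/2}$ in Theorem~\ref{thm:boltz}. The temperature bias
is exponentially small in $\beta$. For a fixed MDP, with $\delta=0$ and
$\beta=\Delta^{-1}\ln(1/\alpha)$, inequality~\eqref{eq:mean} gives a long-run
mean bias of $O(\alpha\ln(1/\alpha))$ as $\alpha\to0$, even at ties.

The gap need not be known to obtain the stochastic term asymptotically. For any
fixed MDP, the choice $\beta=\alpha^{-1/4}$ satisfies~\eqref{eq:beta}
and~\eqref{eq:alpha} for all small $\alpha$. It gives
\[
\limsup_{k\to\infty}\E\nrm{Q_k^{Boltz}-Q^*}\le(2+o(1))H\sqrt{\alpha\ell}
\qquad(\alpha\to0).
\]

\begin{corollary}\label{cor:sample}
Suppose that every positive gap is at least $\Delta\in(0,2H]$, and let
$\varepsilon\in(0,1]$. There are constant parameters $\alpha,\beta$ such that
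$\E\nrm{Q_k^{Boltz}-Q^*}\le\varepsilon$ for every admissible $Q_0$ and all
$k\ge k_\varepsilon$, where
\[
k_\varepsilon=\widetilde O\Big(\frac{H^3}{d_{\min}\varepsilon^2}
+\frac{H^6}{d_{\min}\Delta^2}+Ht_{hit}\Big).
\]
Here $\widetilde O$ hides powers of logarithms of $n$, $H$, $1/\varepsilon$,
$1/\Delta$, $1/d_{\min}$ and $t_{hit}$.
\end{corollary}

\begin{proof}
Take $\delta=0$ and $\beta=\{H\omega+2\ln(H|\cA|/\varepsilon)+5\}/\Delta$. Then
$2H|\cA|\Delta e^{-\beta\Delta}\le\varepsilon/4$. Since $\Lambda$ is logarithmic
in $1/\alpha$, we can satisfy both~\eqref{eq:alpha} and
$\alpha\le\varepsilon^2/(16H^2\ell)$ with
$1/\alpha=\widetilde O(H^2/\varepsilon^2+H^5/\Delta^2)$. Now
apply~\eqref{eq:main} with $k_\varepsilon=12H\tau\ln(840\beta H^2/\varepsilon)$.
\end{proof}

The first term dominates for small $\varepsilon$. The other two exceed the
additive term in the Q-learning bound of~\cite{peng}, so the gain over that
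bound is at high accuracy.

\section{LOWER BOUNDS}\label{sec:lower}
In this section, we examine the sharpness of the analysis on explicit MDPs with
i.i.d.\ samples. The proofs are in the Appendix.

\subsection{Bias and Temperature Threshold}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If all rewards are zero, then
$\E\nrm{Q_k^{LSE}-Q^*}\to\gamma H\ln|\cA|/\beta$.
\item[(b)] For each $\Delta\in(0,H]$, there is a two-state MDP, with all gaps in
$\{0,\Delta\}$, that has the following property. If $Q_0=0$ and
$\beta\Delta\le H\omega+1$, then for every $\alpha$, $k$ and sample path,
\[
\nrm{Q_k^{Boltz}-Q^*}\ge\Delta-(\omega+1)/\beta.
\]
\end{enumerate}
\end{proposition}

At $\beta\Delta=H\omega+1$, the bound in (b) equals $\gamma H\omega/\beta$.
Hence the bias terms of Theorems~\ref{thm:lse} and~\ref{thm:boltz} are both
attained. For large $H$, this error is almost the whole gap $\Delta$. The
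threshold~\eqref{eq:beta} for an exponentially small bias is therefore sharp up
to the additive term $2\ln(H|\cA|)+4$.

\subsection{Non-Expansive Operators}
Consider the MDP $\mathcal M$ with actions $\{1,2\}$ and states $\{o,+,-,1,2\}$,
defined as follows.
\begin{itemize}
\item The states $\pm$ are absorbing, with reward $\pm1/4$ under both actions.
\item At $o$, both actions give reward $0$. They stay at $o$ with probability
$\gamma$, and move to each of $\pm$ with probability $(1-\gamma)/2$.
\item At state $i\in\{1,2\}$, action $i$ stays at $i$ with reward $1$. The
other action moves to $-$ with reward $-1/4$.
\end{itemize}
With $J=H/4$, we have $Q^*(o,\cdot)=0$, $Q^*(\pm,\cdot)=\pm J$, $Q^*(i,i)=H$
and $Q^*(i,3-i)=-J$. Every gap is $0$ or $5H/4$.

\begin{theorem}\label{thm:barrier}
Run~\eqref{eq:update} on $\mathcal M$ with uniform i.i.d.\ sampling and any
regular operator $h$. For all $\alpha\in(0,1)$ and $k\ge0$,
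\[
\sup_{\nrm{Q_0}\le H}\E\nrm{Q_k-Q^*}\ge
\max\Big\{\frac{\gamma^4H}{256}\min\{1,\sqrt{\alpha H}\},\
H\Big(1-\frac\alpha H\Big)^k\Big\}.
\]
In particular, let $\gamma\ge1/2$ and $\varepsilon<2^{-12}H$. Then the left side
can be at most $\varepsilon$ only if
\[
k\ge2^{-25}H^4\varepsilon^{-2}\ln(H/\varepsilon).
\]
\end{theorem}

The operator may depend on $\gamma$, $\alpha$, $k$ and $\varepsilon$. By
Proposition~\ref{prop:comp}, two runs with a regular operator differ by at most
$2H\nrm{z_{0,k}}$. The first term therefore bounds the limiting error from every
initial table. On the same MDP, Corollary~\ref{cor:sample} shows that Boltzmann
soft Q-learning needs only $\widetilde O(H^3/\varepsilon^2+H^4)$ samples. Up to
logarithms, it saves the full factor $H$ once $\varepsilon\le H^{-1/2}$.

\subsection{Arbitrary Estimators}
The cubic lower bound is well known~\cite{azar}. The following two-point version
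confirms that our gap assumption does not remove it. Let $\mathcal M_t$ be
$\mathcal M$ with the transition probabilities from $o$ to $\pm$ changed to
$(1-\gamma)(1\pm t)/2$. Its gaps are the same as those of $\mathcal M$.

\begin{proposition}\label{prop:minimax}
Let $\gamma\ge1/2$ and $t=48\varepsilon/H\le1$. Consider i.i.d.\ sampling with
$d(o,1)=d(o,2)=d_{\min}$. Any estimator of $Q^*$ whose expected sup-norm error
is at most $\varepsilon$ on both $\mathcal M$ and $\mathcal M_t$ needs
$k\ge H^3/(9216\,d_{\min}\varepsilon^2)$ samples.
\end{proposition}

\section{CONCLUSION}
We have improved the finite-time error bounds of LSE and Boltzmann soft
Q-learning and extended them to Markovian samples. The two algorithms behave
differently. LSE shares the quartic horizon dependence of every regular
operator, whereas the Boltzmann operator attains the optimal cubic leading term
above a nearly sharp threshold on the inverse temperature. It remains open
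whether the step-size condition~\eqref{eq:alpha}, and with it the burn-in
$H^6/(d_{\min}\Delta^2)$, can be relaxed. Behavior policies that depend on the
current iterate are also outside the present analysis.

\section*{APPENDIX}

\subsection*{A. Proof of Lemma~\ref{lem:z}}
\begin{proof}
\emph{Markovian samples.} Fix $y$ and an integer $i\ge1$. Put
$u=1/(2t_{hit})$, $T=\min\{T_y,i\}$ and $f(x)=\E_x[e^{uT}]$. We have
$e^{uT}-1\le u\sum_{j=0}^{T-1}e^{u(T-j)}$, so the Markov property gives
\[
f(x)\le1+u\,\E_x[T_y]\max f.
\]
Hence $\max f\le2$. Letting $i\to\infty$ and using $\E_y[T_y]=1/d(y)$, we obtain
\[
\E_x[e^{uT_y}]\le2,\qquad \E_y[e^{uT_y}]\le e^{2u/d_{\min}}.
\]
Let $S$ be the time of the $\lceil1/\alpha\rceil$th visit to $y$ after time $0$.
From any starting pair, the strong Markov property yields
\[
\Prob(S\ge\tau)\le2\exp\Big(\frac{2u}{\alpha d_{\min}}-u\tau\Big)\le\frac1{2n}.
\]
Thus, given the past, a block of $\tau$ steps visits every pair at least
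$1/\alpha$ times with probability at least $1/2$.

Suppose that $\nrm z=c$ at the start of such a block. Each visit to $x$ replaces
$z(x)-\gamma c$ by at most $(1-\alpha)(z(x)-\gamma c)$. At the end of the block,
$\nrm z\le\{\gamma+(1-\gamma)/e\}c$. The norm never increases, so each block
multiplies its expectation by at most $1-(1-e^{-1})/(2H)\le e^{-1/(4H)}$. Using
$\lfloor j/\tau\rfloor$ blocks proves the first claim.

\emph{Independent samples.} We use a $p$-norm, as in~\cite{leena}. Write
$z_j=z_{0,j}$ and $\sigma=\sqrt{\alpha\ln n}$. Since $\nrm{z_j}\le1$, we may
assume that $\sigma\le1/2$. Set
\[
p=\frac{H\ln n}{\sigma}\ge1,\qquad \gamma'=\gamma+\frac\sigma H,\qquad
q=1-\alpha+\alpha\gamma'=1-\frac{\alpha(1-\sigma)}H.
\]
Then $\gamma n^{1/p}=\gamma e^{\sigma(1-\gamma)}\le\gamma^{1-\sigma}\le\gamma'$.
By convexity,
\[
z_{j+1}(x_j)^p\le q^{p-1}\Big\{(1-\alpha)z_j(x_j)^p+\frac{\alpha\gamma'}n\sum_xz_j(x)^p\Big\}.
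\]
Since $x_j$ is independent of $z_j$, the numbers $c_j=\max_x\E[z_j(x)^p]$ satisfy
$c_{j+1}\le\{1-d_{\min}(1-q^p)\}c_j$. Also $p(1-q)=\sigma(1-\sigma)\le\sigma$, so
$1-q^p\ge1-e^{-p(1-q)}\ge(1-\sigma)p(1-q)$. Therefore
\[
\E\nrm{z_j}\le(nc_j)^{1/p}\le2\exp\{-j(1-\sigma)^2(1-\rho)\}.
\]
As $1-\rho\le\alpha/2\le\sigma$, we have
$1-\rho\ge\rho\ln(1/\rho)\ge(1-\sigma)\ln(1/\rho)$. The right side is thus at most
$2(\rho^j)^{(1-\sigma)^3}$. Finally, $a^t\le a+1-t$ for $a,t\in(0,1]$, which
gives the bound $2(\rho^j+3\sigma)$.
\end{proof}

\subsection*{B. Proof of Proposition~\ref{prop:boltz}}
\begin{proof}
(a) The upper bound holds because $\hB$ is an average. With
$t_a=\beta(\max v-v(a))$, the lower bound is equivalent to
$\sum_a(t_a-\omega)e^{-t_a}\le0$. One maximizing action contributes $-\omega$.
Each other action contributes at most $e^{-\omega-1}=\omega/(|\cA|-1)$.

(b) Let $\Psi(t)=\ln\sum_ap(a)e^{tv(a)}$. The Boltzmann average over $B$ is
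$\bar v=\Psi'(\beta)$. By convexity, $\bar v\ge\Psi'(0)=p^Tv$. If $w_a$ are the
Boltzmann weights on all of $\cA$, then
\[
\bar v-\hB(v)=\sum_{a\notin B}w_a(\bar v-v(a)).
\]
In this sum, $\bar v-v(a)\ge g$ and $w_a\le e^{-\beta(\bar v-v(a))}$. Since
$te^{-\beta t}$ decreases for $t\ge1/\beta$,
\[
\bar v-|\cA|ge^{-\beta g}\le\hB(v)\le\bar v.
\]

(c) We use a self-concordance argument of the kind in~\cite{bach}. Put
$c=1/(2\beta)$. The derivatives $\Psi''$ and $\Psi'''$ are the second and third
central moments of a variable with range at most $c$. Hence
$|\Psi'''|\le c\Psi''$, and
\[
e^{-ct}\Psi''(0)\le\Psi''(t)\le e^{ct}\Psi''(0)\qquad(t\ge0).
\]
Integrating the upper bound once and the lower bound twice gives
\[
\bar v-\Psi'(0)\le(e^{1/2}-1)\frac{\Psi''(0)}c,\qquad
\frac{\Psi(6\beta)}{6\beta}-\Psi'(0)\ge\frac{2+e^{-3}}3\,\frac{\Psi''(0)}c.
\]
Since $e^{1/2}-1<2/3$, we get
$\hB(v)\le\bar v\le M_{6\beta}^p(v)\le M_\lambda^p(v)$.
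\end{proof}

\subsection*{C. Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
(a) Here $Q^*=0$, and every LSE update fixes the constant table
$\gamma H\ln|\cA|/\beta$. Proposition~\ref{prop:comp} and Lemma~\ref{lem:z} show
that $Q_k^{LSE}$ converges to this table in mean.

(b) Let state $2$ be absorbing with zero rewards. At state $1$, action $1$ stays
with reward $(1-\gamma)\Delta$, and all other actions move to state $2$ with
reward $0$. Then $Q^*(1,1)=\Delta$, and the other entries of $Q^*$ vanish.

Starting from $Q_0=0$, only $y=Q_k(1,1)$ changes. Its target is
\[
f(y)=(1-\gamma)\Delta+\frac{\gamma ye^{\beta y}}{e^{\beta y}+|\cA|-1},
\]
which is nonnegative and nondecreasing for $y\ge0$. At $y_*=(\omega+1)/\beta$,
we have $e^{\beta y_*}=(|\cA|-1)/\omega$. Using $\beta\Delta\le H\omega+1$,
\[
f(y_*)=(1-\gamma)\Delta+\gamma/\beta\le y_*.
\]
Thus $y$ never leaves $[0,y_*]$.
\end{proof}

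\subsection*{D. Proof of Theorem~\ref{thm:barrier}}
The idea is that a regular operator which is accurate at a large gap must nearly
dominate the maximum at all smaller gaps. It then inherits the overestimation of
Q-learning.

\begin{proof}
Denote the supremum in the theorem by $e_k$, and put
\[
\sigma=\sqrt{\alpha H},\qquad F=\frac{\gamma^4H}{128}\min\{1,\sigma\},\qquad
b=\max\{0,-h(0,-2J),-h(-2J,0)\}.
\]

\emph{Step 1: Q-learning overestimates at $o$.} On the closed set of states
$\{o,+,-\}$, let $\bar Q_k$ be driven by the maximum, with
$\bar Q_0(\pm,\cdot)=\pm J$ and $\bar Q_0(o,\cdot)=J$. The entries at $\pm$ never
change, and $q_a=\bar Q_k(o,a)$ stays in $[-J,J]$. Write $\bar q=(q_1+q_2)/2$
and $D=q_1-q_2$. Primes denote values after one step, and $\E_k$ conditions on
the samples before time $k$.

The target at $o$ has mean $\gamma^2(\bar q+|D|/2)$. Its variance is at least
$\gamma^2(1-\gamma)J^2=\gamma^2H/16$, owing to the random sign of the absorbing
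state. Each pair is sampled with probability $1/10$, so
\begin{gather*}
\E_k[\bar q'-\bar q]=\frac\alpha{10}\Big\{-(1-\gamma^2)\bar q+\frac{\gamma^2|D|}2\Big\},\\
\E_k[D'-D]=-\frac\alpha{10}D,\qquad
\E_k[(D'-D)^2]\ge\frac\alpha{10}\cdot\frac{\gamma^2\sigma^2}8.
\end{gather*}
Let $w=\max\{\sigma,\sigma^2\}$, so that $|D'-D|\le2\alpha J\le w/2$. Define
$\psi(t)=t^2/(2w)$ for $|t|\le w$, and $\psi(t)=|t|-w/2$ otherwise. This function
is convex, with $|\psi'|\le1$. If $|D|\le w/2$, both $D$ and $D'$ lie in its
quadratic region. Since $\sigma^2/w=\min\{1,\sigma\}$,
\[
\E_k[\psi(D')-\psi(D)]\ge\frac\alpha{10}
\Big\{-|D|+\mathbf 1\{|D|\le w/2\}\frac{\gamma^2\min\{1,\sigma\}}{16}\Big\}.
\]
Set $\Phi=\bar q+\gamma^2\psi(D)/4$, which satisfies
$\bar q\le\Phi\le\max_aq_a$. Then
\begin{align*}
\E_k[\Phi'-\Phi]
&\ge\frac\alpha{10}\Big\{-(1-\gamma^2)\Phi+\frac{\gamma^2|D|}4
+\mathbf 1\{|D|\le w/2\}\frac{\gamma^4\min\{1,\sigma\}}{64}\Big\}\\
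&\ge\frac\alpha{10}\Big\{-(1-\gamma^2)\Phi+\frac{\gamma^4\min\{1,\sigma\}}{64}\Big\}
\ge\frac{\alpha(1-\gamma^2)}{10}(F-\Phi).
\end{align*}
Initially $\Phi=J\ge F$. By induction, $\E[\max_a\bar Q_k(o,a)]\ge F$ for all $k$.

\emph{Step 2: Transfer to $h$.} If $0\le v_1-v_2\le2J$, regularity gives
$h(v)\ge v_1+h(0,-2J)\ge v_1-b$. The other ordering is symmetric. Thus
$\max v\le h(v)+b$ on $[-J,J]^2$. Apply Proposition~\ref{prop:comp} on
$\{o,+,-\}$, with $\bar Q$ as the first system and $h$ as the regular operator.
If $Q_0$ agrees with $\bar Q_0$ on these states, then $\bar Q_k\le Q_k+\gamma Hb$
there. Hence
\begin{equation}\label{eq:low1}
e_k\ge F-\gamma Hb.
\end{equation}

\emph{Step 3: A large $b$ causes an error elsewhere.} With $b'=\min\{b,1/4\}$,
we claim that
\begin{equation}\label{eq:low2}
e_k\ge\gamma Hb'.
\end{equation}
If $h(0,0)\ge1/4$, every update preserves the condition $Q(-,\cdot)\ge-1/4$.
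Starting from $Q_0=0$, the error is at least $J-1/4=\gamma H/4$.

Now let $h(0,0)<1/4$ and $b>0$. By the symmetry of states $1$ and $2$, we may
assume that $b=-h(0,-2J)$. Put $y=H-\gamma Hb'\ge3J$, and consider the conditions
\[
Q(-,\cdot)\le-1/4,\qquad Q(1,2)\le0,\qquad Q(1,1)\le y.
\]
They imply $h(Q(-,\cdot))\le0$, so the targets at $(-,\cdot)$ and $(1,2)$ are at
most $-1/4$. The target at $(1,1)$ is at most
\[
1+\gamma h(y,y-2J)\le1+\gamma(y-b')=y.
\]
The conditions are therefore preserved. Starting from $Q_0=-H$, the error at
$(1,1)$ is at least $H-y$. This proves~\eqref{eq:low2}.

If $b\le1/4$, adding~\eqref{eq:low1} and~\eqref{eq:low2} gives $e_k\ge F/2$.
Otherwise, $e_k\ge\gamma H/4\ge F/2$.

\emph{Step 4: The transient.} Run the algorithm from $Q_0=H$ and $Q_0=-H$ on the
same samples. Suppose that the first table exceeds the second by at least
$c\ge0$ in every entry. By regularity, after one update it does so by at least
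$(1-\alpha+\alpha\gamma)c$. At time $k$, the difference is thus at least
$2H(1-\alpha/H)^k$, and $e_k\ge H(1-\alpha/H)^k$.

Finally, let $\gamma\ge1/2$ and $e_k\le\varepsilon<2^{-12}H$. The bound
$e_k\ge F/2$ forces $\alpha\le2^{24}\varepsilon^2/H^3$. Since $\alpha/H\le1/2$,
the transient bound forces $k\ge\frac H{2\alpha}\ln(H/\varepsilon)$. Combining
these two inequalities completes the proof.
\end{proof}

\subsection*{E. Proof of Proposition~\ref{prop:minimax}}
\begin{proof}
In $\mathcal M_t$, we have $Q^*(o,\cdot)=\gamma tJ/(1+\gamma)\ge4\varepsilon$,
while this value is $0$ in $\mathcal M$. Let $\mathrm{TV}$ be the total variation
distance between the two laws of $k$ samples. The two expected errors sum to at
least $4\varepsilon(1-\mathrm{TV})$, so $\mathrm{TV}\ge1/2$. By Pinsker's
inequality, the Kullback--Leibler divergence is at least $1/2$.

On the other hand, the divergence of one transition from $o$ is at most its
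$\chi^2$-divergence, which is $t^2/H$. State $o$ is sampled with probability
$2d_{\min}$. Hence $2kd_{\min}t^2/H\ge1/2$, and substituting
$t=48\varepsilon/H$ gives the claim.
\end{proof}

\end{document}
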